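# The Rotary Kernel Attains Its Continuum Limit: A Proof by One Mean Value

Claude

*Autonomous unpublished manuscript*

**Abstract.** The mean kernel of a rotary position embedding (RoPE) is an average of cosines with geometrically spaced frequencies. Herter showed that it equals a normalised difference of two cosine integrals, up to an explicit remainder. We prove this theorem, with the same constant and the same range of parameters, by one application of the mean value theorem. The continuum expression turns out to be *a value of the finite kernel itself*, taken at a smaller offset. The remainder is therefore an increment of a finite sum of cosines, and no quadrature estimate is needed.

The same observation holds at offsets where the remainder bound is vacuous. For every base $b\ge 11$ and every head dimension, it forces the kernel to be negative at some real offset below $z_0b+4$, where $z_0\approx0.6165$ is the first zero of the cosine integral. The coefficient $z_0$ is optimal.

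## 1 Introduction

Rotary position embeddings [8] make an attention logit a trigonometric sum in the offset $\Delta$ between two tokens. Take a head of dimension $d=2m$ and base $b$. When query and key coincide and their energy is spread evenly over the rotary blocks, the normalised logit is

$$K_{b,d}(\Delta)=\frac1m\sum_{j=0}^{m-1}\cos(\theta_j\Delta),\qquad \theta_j=b^{-j/m}. \tag{1}$$

Men et al. [5] proposed the range over which this sum stays nonnegative as a measure of usable context length.

The main theorem of Herter [2, Theorem 3.1] places (1) within $(\Delta/m)(1-1/b)$ of a closed form. His proof reads (1) as a Riemann sum for $f(u)=\cos(b^{-u}\Delta)$ and evaluates $\int_0^1f$ by two substitutions. It then bounds the error on each cell by the variation of $f$ there, and estimates the total variation by computing $f'$ and integrating a majorant. This is the simplest earlier proof of the bound that we know.

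**The governing observation.** Multiplying the offset by $\theta_1$ moves every phase $\theta_j\Delta$ to the next one. Over that step, a primitive of the kernel in the variable $\ln\Delta$ changes only through its two end terms, and these are the two cosine integrals of the closed form.

**Contributions.**

1. **A proof without quadrature** (Section 3). We obtain the full theorem from the mean value theorem and $|\cos x-\cos y|\le|x-y|$. No integral is evaluated or estimated, and no result of [2] is used.
2. **A base–context rule at every head dimension** (Section 4). The proof locates a value of the finite kernel exactly. This turns the large-dimension rule for choosing the base into a necessary condition valid for all $d$.

## 2 Setup

Fix $b>1$ and an integer $m\ge1$, and put $d=2m$. All sums run over $j=0,\dots,m-1$. We define $\theta_j=b^{-j/m}$ for $j=m$ as well, so that

$$\theta_0=1,\qquad \theta_1\theta_j=\theta_{j+1},\qquad \theta_m=1/b.$$

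**The continuum kernel.** The cosine integral is $\operatorname{Ci}(x)=-\int_x^\infty t^{-1}\cos t\,dt$ for $x>0$. Section 3 uses only its defining derivative, $\operatorname{Ci}'(x)=(\cos x)/x$. For $\Delta>0$ write

$$C_b(\Delta)=\frac{\operatorname{Ci}(\Delta)-\operatorname{Ci}(\Delta/b)}{\ln b}.$$

## 3 The Mean Kernel: An Exact Change of Offset

**Theorem 3.1 (Continuum limit).** *Let $b>1$, $m\ge1$ and $\Delta>0$. There is an offset $\xi\in(\theta_1\Delta,\Delta)$ with*

$$K_{b,d}(\xi)=C_b(\Delta), \tag{2}$$

*and consequently*

$$\left|K_{b,d}(\Delta)-\frac{\operatorname{Ci}(\Delta)-\operatorname{Ci}(\Delta/b)}{\ln b}\right|\le\frac{\Delta}{m}\left(1-\frac1b\right). \tag{3}$$

*Proof.* The function $F(s)=\sum_j\operatorname{Ci}(\theta_je^s)$ has derivative $mK_{b,d}(e^s)$. The mean value theorem on $[\ln(\theta_1\Delta),\ln\Delta]$, an interval of length $(\ln b)/m$, gives $\xi\in(\theta_1\Delta,\Delta)$ with

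$$(\ln b)\,K_{b,d}(\xi)=\sum_j\big[\operatorname{Ci}(\theta_j\Delta)-\operatorname{Ci}(\theta_{j+1}\Delta)\big]=\operatorname{Ci}(\Delta)-\operatorname{Ci}(\Delta/b).$$

This is (2). Since cosine is $1$-Lipschitz,

$$|K_{b,d}(\Delta)-K_{b,d}(\xi)|\le\frac1m\sum_j\theta_j(\Delta-\theta_1\Delta)=\frac\Delta m\sum_j(\theta_j-\theta_{j+1})=\frac\Delta m\left(1-\frac1b\right).\qquad\square$$

Inequality (3) is exactly the statement of [2, Theorem 3.1], and its proof is now complete. The closed form and the factor $1-1/b$ have the same source: each is what remains of a telescoping sum. Identity (2) is additional, and the next section puts it to use.

## 4 Finite Head Dimension: The Base–Context Rule

For large $b$, the continuum kernel first vanishes at an offset of order $b$. There the right side of (3) is of order $b/m$, so at practical head dimensions (3) says nothing about the sign of $K_{b,d}$. Identity (2) has no error term and transfers a negative value directly.

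Let $z_0\approx0.6165$ be the first positive zero of $\operatorname{Ci}$. We use the elementary bounds

$$\tfrac12<z_0<\tfrac58,\qquad |\operatorname{Ci}(x)|\le 2/x\quad(x>0), \tag{4}$$

which are checked in Appendix A.

**Corollary 4.1 (A necessary base, for every dimension).** *Let $b\ge11$. For every even $d\ge2$, the kernel $K_{b,d}$ takes a negative value in $(0,z_0b+4)$. Hence $K_{b,d}\ge0$ on the real interval $[0,L]$ requires $b>(L-4)/z_0$.*

*Proof.* Put $\Delta=z_0b+4$ and $z=\Delta/b$. Then $z<\frac58+\frac4{11}<1$, so $\operatorname{Ci}'(t)=(\cos t)/t>1/(2z)$ on $[z_0,z]$. Therefore

$$\operatorname{Ci}(\Delta/b)>\frac{z-z_0}{2z}=\frac2\Delta\ge\operatorname{Ci}(\Delta).$$

Thus $C_b(\Delta)<0$, and (2) gives $\xi\in(0,\Delta)$ with $K_{b,d}(\xi)<0$. $\square$

**Proposition 4.2 (The coefficient is optimal).** *Fix $b\ge100$. For all sufficiently large even $d$, the kernel $K_{b,d}$ is positive on $[0,z_0b-4]$.*

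*Proof.* Put $A=z_0b$, so $A>50$. The formula

$$C_b(\Delta)=\frac1{\ln b}\int_{1/b}^1\frac{\cos(t\Delta)}t\,dt$$

extends $C_b$ continuously to $C_b(0)=1$ and shows that it is positive on $[0,1]$.

Now let $1\le\Delta\le A-4$. On $(0,z_0]$ we have $\cos t\ge1-t^2/2>\frac45$, so

$$-\operatorname{Ci}(\Delta/b)=\int_{\Delta/b}^{z_0}\frac{\cos t}{t}\,dt\ge\tfrac45\ln(A/\Delta).$$

Together with (4), this gives

$$\Delta\,(\ln b)\,C_b(\Delta)\ge\tfrac45\,\Delta\ln(A/\Delta)-2.$$

The right side is concave in $\Delta$, so it suffices to check its positivity at the endpoints. At $\Delta=1$ it exceeds $\frac45\ln50-2>0$. At $\Delta=A-4$ it is at least $\frac{16}5(1-4/A)-2>0$, because $\ln\frac A{A-4}\ge\frac4A$.

Hence $C_b$ has a positive minimum on $[0,A-4]$. By (3), $K_{b,d}\to C_b$ uniformly on this interval as $d\to\infty$. $\square$

**Remark 4.3 (The two constants).** Corollary 3.3 of [2] obtains the coefficient $e^{-\gamma}\approx0.5615$, where $\gamma$ is Euler's constant, from the zero of the logarithmic approximation $1-(\gamma+\ln\Delta)/\ln b$. When $\Delta$ is comparable to $b$, that approximation omits a term of order $1/\ln b$, which is enough to move the zero by a constant factor. For the kernel itself, the best coefficient valid in all dimensions is $z_0$.

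## 5 Related Work

**The continuum kernel.** Inequality (3) is due to Herter [2]. The expression $C_b$ and its logarithmic approximation also appear in Loveland et al. [4], who replace the frequencies by a continuous density. Wang et al. [9, Lemma B.1] estimate the same cosine sum by treating it as a Riemann sum. Zilberman and Rosset [10] study a different limit, in which the offset grows at fixed dimension.

**Base and context length.** Men et al. [5] compute numerically the least base that keeps the kernel nonnegative at integer offsets up to a given length. A note of Su [7], which we cite from memory, approximates their sum by cosine integrals and arrives at the large-dimension rule $b\gtrsim L/z_0$. The constant in Section 4 should be credited to that note. What Corollary 4.1 adds is a proof at every finite dimension. Liu [3] derives another linear constraint from the period of the slowest rotation.

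**Shifts and quadrature.** The variation bound behind Herter's proof is classical [6, Part II, Chapter 1]. The idea behind (2) also has a classical counterpart: a rectangle rule is exact on average over a common shift of its nodes, as in the randomised rules of Cranley and Patterson [1]. For geometric frequencies, such a shift is a change of offset.

Herter himself notes that rescaling the offset shifts the frequency index [2, Lemma C.1], and uses this to study fluctuations. Differentiating our telescoping formula for $F(\ln\Delta)-F(\ln(\theta_1\Delta))$ recovers his identity. The step taken here is to apply the shift to a primitive of the kernel, where it yields the continuum theorem.

## 6 Limitations

The original proof is already short, so the saving is mainly in the number of ingredients. The offset $\xi$ is real and need not be an integer. Corollary 4.1 therefore concerns nonnegativity on an interval, which is a stronger requirement than the integer criterion of [5]. It is also only a necessary condition: at practical head dimensions the first sign change can come much earlier [2, Table 2]. We do not address the first-passage conjecture or the selectivity problem of [2].

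## References

[1] R. Cranley and T. N. L. Patterson. Randomization of number theoretic methods for multiple integration. *SIAM Journal on Numerical Analysis*, 13(6):904–914, 1976.

[2] Johannes Herter. Rotary attention as an exponential sum: Decay laws and resolution limits for RoPE. Preprint.

[3] Feilong Liu. Rotary positional embeddings as phase modulation: Theoretical bounds on the RoPE base for long-context transformers. arXiv:2602.10959, 2026.

[4] Donald Loveland, Puja Trivedi, Ari Weinstein, Edward W. Huang, and Danai Koutra. Formalizing and mitigating structural distortion in LLM attention for graph reasoning. In *KDD*, 2026. arXiv:2606.15633.

[5] Xin Men, Mingyu Xu, et al. Base of RoPE bounds context length. In *NeurIPS*, 2024. arXiv:2405.14591.

[6] George Pólya and Gábor Szegő. *Problems and Theorems in Analysis I*. Springer, 1972.

[7] Jianlin Su. Transformer upgrade path 18: Principles for choosing the RoPE base (in Chinese). *Scientific Spaces* blog, 2024.

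[8] Jianlin Su, Murtadha Ahmed, Yu Lu, Shengfeng Pan, Wen Bo, and Yunfeng Liu. RoFormer: Enhanced transformer with rotary position embedding. *Neurocomputing*, 568:127063, 2024.

[9] Yu Wang, Sheng Shen, Rémi Munos, Hongyuan Zhan, and Yuandong Tian. Positional encoding via token-aware phase attention. arXiv:2509.12635, 2025.

[10] Or Zilberman and Saharon Rosset. On the long-range decay of RoPE inner products. arXiv:2612.34444, 2026.

## A Cosine Integral Bounds

We verify (4), which is needed only in Section 4. Integration by parts gives

$$\operatorname{Ci}(x)=\frac{\sin x}x-\int_x^\infty\frac{\sin t}{t^2}\,dt,$$

and each term is at most $1/x$ in absolute value.

The standard representation $\operatorname{Ci}(x)=\gamma+\ln x-\int_0^x t^{-1}(1-\cos t)\,dt$, together with $0\le1-\cos t\le t^2/2$, gives

$$\gamma+\ln x-\frac{x^2}4\le\operatorname{Ci}(x)\le\gamma+\ln x.$$

Thus $\operatorname{Ci}(\frac12)\le\gamma-\ln2<0$, while $\operatorname{Ci}(\frac58)>0.577-0.471-0.098>0$. Since $\operatorname{Ci}$ is strictly increasing on $(0,\pi/2)$, its first zero lies in $(\frac12,\frac58)$.
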